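\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\makeatletter
\renewcommand{\@seccntformat}[1]{\csname the#1\endcsname.\enspace}
\makeatother
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\bf An elementary proof of Bayesian predictive dominance\\
for mean-mixtures of normal distributions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Abstract}
\end{center}
{\small
We give a short, self-contained proof of Bhagwat and Marchand's theorem on Bayesian predictive densities that dominate the minimum risk equivariant (MRE) density under Kullback--Leibler loss, for mean-mixtures of normal distributions in dimension $d\ge4$. The proof rests on completing a square and on the inequality $\log u\le u-1$. For a superharmonic prior or marginal, a single conditional expectation shows that the ratio of the MRE density to the Bayes density has mean at most one. Dominance follows, with no use of the heat equation or of Stein's identity. The argument also yields dominating priors that satisfy none of the usual superharmonicity conditions.}

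\section{Introduction}

This note concerns the estimation of the density of a future observation when the data are normal apart from a random shift in a known direction $a\in\R^d$. These mean-mixtures of normal (MMN) distributions include the skew-normal family of \cite{ad}. The benchmark procedure is the Bayes predictive density $\hat q_U$ for the uniform prior, which is MRE (\cite{murray}) and minimax (\cite{lb}) under Kullback--Leibler (KL) loss.

For normal models in dimension at least three, Komaki \cite{komaki} improved on $\hat q_U$ with the harmonic prior. George, Liang and Xu \cite{glx} then obtained general superharmonicity conditions, parallel to those of Stein \cite{stein} for point estimation (see \cite{glx12} for a survey). They differentiate an expected log-marginal with respect to the variance, and evaluate the derivative with the heat equation, Brown's formula for the posterior mean and Stein's identity. Maruyama and Ohnishi \cite{mo}, working with $\alpha$-divergences, dispense with the heat equation. They still differentiate along a path, and they apply the divergence theorem twice.

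Bhagwat and Marchand \cite{bm} carried these findings over to MMN models. Their main theorem (Theorem 4.5 in the arXiv version of February 2022) deals with priors that are flat in the direction $a$. It states that the Bayes predictive density factorizes, and that it dominates $\hat q_U$, and is thus minimax, exactly when its counterpart in a $(d-1)$-variate normal problem dominates the MRE density there. Their Corollary 4.1 supplies such priors for $d\ge4$. The proofs combine a canonical form of the model, the additivity of KL divergence and the minimax theorem of \cite{lb}, and they take the risk inequality itself from \cite{glx}.

We prove the theorem and its corollary without appealing to those results. The main simplification is in the risk inequality. Orthogonally to $a$, the observation $X$ equals the pooled mean $W$ of $X$ and the future $Y$, plus independent normal noise. For a superharmonic prior or marginal, averaging over this noise gives
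\[
\E_\theta\,\frac{\hat q_U(Y;X)}{\hat q_\pi(Y;X)}\le1,
\]
and dominance follows from $\log u\le u-1$. To our knowledge this step is new, even for normal models. The other ingredients have precedents. The formula for $\hat q_U/\hat q_\pi$ is due to \cite{komaki,glx} in the normal case; \cite{bm} deduce its MMN version from their theorem, while we obtain it directly and start from it. The splitting of $X$ into $W$ and noise is used in \cite{mo}. One condition of the corollary, on the square root of the marginal, is not covered by the displayed inequality. For that condition we follow the calculation of \cite{glx}, adding a bound that settles all questions of integrability.

Section 2 sets out the problem and proves that $\hat q_U$ is minimax. Section 3 derives the ratio formula. Section 4 contains the dominance results, with the theorem and corollary of \cite{bm} appearing as Theorem \ref{main} and Corollary \ref{cor}. Section 5 gives two illustrations.

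\section{Preliminary results and definitions}

We write $\phi_n(\cdot;v)$ for the $N_n(0,vI_n)$ density, and $Z$ for a standard normal vector whose dimension is clear from the context.

\subsection{The model and the prediction problem}

Let $d\ge2$ and
\begin{equation}\label{model}
X=\theta+V_1a+\sigma_XZ_1,\qquad Y=\theta+V_2a+\sigma_YZ_2 .
\end{equation}
Here $\theta\in\R^d$ is unknown, while $a\ne0$ and $\sigma_X,\sigma_Y>0$ are known. The variables $Z_1,Z_2,V_1,V_2$ are independent, $Z_1,Z_2\sim N_d(0,I_d)$, and $V_1,V_2$ have arbitrary known distributions on $\R$. Denote the densities of $X$ and $Y$ by $p(x-\theta)$ and $q(y-\theta)$, and set
\[
\sigma_S^2=\sigma_X^2+\sigma_Y^2,\qquad
\sigma_W^2=\frac{\sigma_X^2\sigma_Y^2}{\sigma_S^2},\qquad
w=\frac{\sigma_Y^2x+\sigma_X^2y}{\sigma_S^2}.
\]
We write $W$ for the value of $w$ at $(X,Y)$.

A predictive density $\hat q(\cdot;x)$ has KL loss and risk
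\[
L(\theta,\hat q(\cdot;x))=\int q(y-\theta)\log\frac{q(y-\theta)}{\hat q(y;x)}\,dy,
\qquad
R(\theta,\hat q)=\E_\theta\log\frac{q(Y-\theta)}{\hat q(Y;X)} .
\]
Since $\log(q/\hat q)\ge1-\hat q/q$, the logarithm has an integrable negative part, and both quantities lie in $[0,\infty]$. The Bayes predictive density for a prior density $\pi$ is (\cite{aitchison})
\begin{equation}\label{bayes}
\hat q_\pi(y;x)=\frac{\int p(x-\theta)\,q(y-\theta)\,\pi(\theta)\,d\theta}{\int p(x-\theta)\,\pi(\theta)\,d\theta}.
\end{equation}
For $\pi\equiv1$ it is
\begin{equation}\label{qU}
\hat q_U(y;x)=\int p(x-\theta)\,q(y-\theta)\,d\theta,
\end{equation}
the density of $Y-X$ evaluated at $y-x$. The loss of $\hat q_U$ is therefore a function $L_U(x-\theta)$, and its risk is the constant $R_U=\int p(e)L_U(e)\,de$.

\subsection{Minimax risk}

The next lemma is the minimax property of \cite{lb}. We prove it by averaging over large balls, in the manner of Girshick and Savage \cite{gs}, which requires no moment condition.

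\begin{lemma}\label{minimax}
Every predictive density $\hat q$ satisfies $\sup_\theta R(\theta,\hat q)\ge R_U$.
\end{lemma}

\noindent{\bf Proof.} The inequality $\log u\le u-1$ with $u=\hat q/\hat q_U$ gives
\[
L(\theta,\hat q(\cdot;x))+\int q(y-\theta)\frac{\hat q(y;x)}{\hat q_U(y;x)}\,dy\;\ge\;L_U(x-\theta)+1 .
\]
Multiply by $p(x-\theta)$ and integrate over $\{\theta:\|\theta-x\|\le r\}$. By (\ref{qU}), the second term contributes at most $1$, so for every $x$
\[
\int_{\|\theta-x\|\le r}p(x-\theta)L(\theta,\hat q(\cdot;x))\,d\theta\;\ge\;
b_r:=\int_{\|e\|\le r}p(e)\{L_U(e)+1\}\,de-1 .
\]
Now integrate over $\|x\|\le n$. Only values $\|\theta\|\le n+r$ occur and $L\ge0$, so $(n+r)^d\sup_\theta R(\theta,\hat q)\ge n^db_r$. Let $n\to\infty$, and then note that $b_r\uparrow R_U$ as $r\to\infty$. \qed

\medskip
Equivariant procedures have constant risk, so the lemma also shows that $\hat q_U$ is MRE.

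\begin{remark}\label{finite}
As in \cite{bm}, where risks are subtracted, statements of dominance presuppose $R_U<\infty$. This holds whenever $\E V_1^2<\infty$: by convexity of KL divergence, the density $q(y-x)$ has risk at most $\E\|X-\theta\|^2/(2\sigma_Y^2)$, and Lemma \ref{minimax} applies. If $R_U=\infty$, all results below remain valid when dominance is defined through the expected difference of losses.
\end{remark}

\section{Bayes predictive densities}

Let $k=d-1$, and let $H=\begin{pmatrix}h_1^\top\\H_2\end{pmatrix}$ be any orthogonal matrix with $h_1=a/\|a\|$. Write $u'=H_2u$ for $u\in\R^d$, and $\zeta=H_2\theta$. Since $H_2a=0$ and $H_2H_2^\top=I_k$, the vectors
\[
X'\sim N_k(\zeta,\sigma_X^2I_k)\quad\text{and}\quad Y'\sim N_k(\zeta,\sigma_Y^2I_k)
\]
are independent and free of $V_1,V_2$. We call the prediction of $Y'$ from $X'$ the \emph{normal problem}, and we mark its risks and predictive densities with a prime. Thus $\hat q_U'(y';x')=\phi_k(y'-x';\sigma_S^2)$.

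We consider priors, and associated marginals, of the form
\begin{equation}\label{prior}
\pi(\theta)=\pi_0(H_2\theta),\qquad m(z,v)=\int_{\R^k}\phi_k(z-\zeta;v)\,\pi_0(\zeta)\,d\zeta .
\end{equation}
We assume throughout that $0<m(z,\sigma_X^2)<\infty$ for all $z$, which is the condition for the posterior to exist.

\begin{lemma}\label{ratio}
For the prior (\ref{prior}) and all $x,y\in\R^d$,
\begin{equation}\label{eqratio}
\frac{\hat q_U(y;x)}{\hat q_\pi(y;x)}
=\frac{m(x',\sigma_X^2)}{m(w',\sigma_W^2)}
=\frac{\hat q_U'(y';x')}{\hat q_{\pi_0}'(y';x')} .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} The prior absorbs shifts along $a$: for $u\in\R^d$, $t\in\R$ and $v>0$,
\begin{equation}\label{absorb}
\int\phi_d(u-ta-\theta;v)\,\pi(\theta)\,d\theta=\E\,\pi_0(u'+\sqrt v\,H_2Z)=m(u',v).
\end{equation}
Taking $t=V_1$ and averaging, we see that the denominator of (\ref{bayes}) is $m(x',\sigma_X^2)$. For the numerator, complete the square:
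\begin{equation}\label{square}
\phi_d(x-\theta;\sigma_X^2)\,\phi_d(y-\theta;\sigma_Y^2)=\phi_d(y-x;\sigma_S^2)\,\phi_d(w-\theta;\sigma_W^2).
\end{equation}
Replacing $(x,y)$ by $(x-V_1a,\,y-V_2a)$ moves $w$ by a multiple of $a$. By (\ref{absorb}), the numerator is therefore
\[
\E\,\phi_d\big(y-x-(V_2-V_1)a;\sigma_S^2\big)\;m(w',\sigma_W^2)=\hat q_U(y;x)\,m(w',\sigma_W^2).
\]
This proves the first equality. The second follows by integrating the $k$-dimensional version of (\ref{square}) against $\pi_0$. \qed

\section{Dominance results}

Let
\[
\Lambda=\frac{m(X',\sigma_X^2)}{m(W',\sigma_W^2)}
\]
be the ratio (\ref{eqratio}) evaluated at $(X,Y)$. Its distribution depends on $\theta$ only through $\zeta$, and does not involve the mixing distributions.

\subsection{Equivalence with the normal problem}

\begin{theorem}\label{main}
Consider model (\ref{model}) with $d\ge2$ and a prior (\ref{prior}).
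\begin{enumerate}
\item[{\bf(a)}] The density $\hat q_\pi(y;x)$ equals the Bayes predictive density of $HY$ given $HX=Hx$, evaluated at $Hy$. Moreover,
\begin{equation}\label{factor}
\hat q_\pi(y;x)=\hat q_{U,1}(h_1^\top y;h_1^\top x)\;\hat q'_{\pi_0}(y';x'),
\end{equation}
where $\hat q_{U,1}$ is the MRE density for $h_1^\top Y$ based on $h_1^\top X$.
\item[{\bf(b)}] The expectation $\delta(\zeta)=\E_\theta\log\Lambda$ exists in $(-\infty,\infty]$, and
\begin{equation}\label{risks}
R(\theta,\hat q_\pi)=R_U+\delta(\zeta),\qquad R'(\zeta,\hat q'_{\pi_0})=R'_U+\delta(\zeta).
\end{equation}
Hence $\hat q_\pi$ dominates $\hat q_U$ if and only if $\hat q'_{\pi_0}$ dominates $\hat q'_U$, and in that case $\hat q_\pi$ is minimax.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} {\bf(a)} The first claim is the substitution $\theta\mapsto H\theta$ in (\ref{bayes}), with $|\det H|=1$. Next, write $Y-X=(V_2-V_1)a+\sigma_SZ$. Its components $h_1^\top(Y-X)=(V_2-V_1)\|a\|+\sigma_Sh_1^\top Z$ and $H_2(Y-X)=\sigma_SH_2Z$ are independent. By (\ref{qU}), this is (\ref{factor}) for $\pi_0\equiv1$. Dividing by (\ref{eqratio}) gives the general case.

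{\bf(b)} Let $q'$ be the true density of $Y'$. By Lemma \ref{ratio},
\[
\log\frac{q}{\hat q_\pi}=\log\frac{q}{\hat q_U}+\log\Lambda,\qquad
\log\frac{q'}{\hat q'_{\pi_0}}=\log\frac{q'}{\hat q'_U}+\log\Lambda .
\]
The term $\log(q'/\hat q_U')$ is a quadratic in $(X',Y')$ and so is integrable. The second identity thus shows that $\log\Lambda$ has an integrable negative part. Taking expectations gives (\ref{risks}). The equivalence follows because $\zeta=H_2\theta$ ranges over $\R^k$, and minimaxity follows from Lemma \ref{minimax}. \qed

\subsection{Bayesian improvements}

It remains to find priors with $\delta<0$. We use the convolution identity
\begin{equation}\label{semigroup}
\E\,m(z+\sqrt t\,Z,\,v)=m(z,v+t),
\end{equation}
together with standard properties of Laplace transforms. The function $m(z,v)$ is continuous in each variable for $0<v\le\sigma_X^2$. It is smooth, and can be differentiated under the integral sign, for $0<v<\sigma_X^2$. Finally, $m(\cdot,\sigma_X^2)$ is constant only if $\pi_0$ is constant a.e.

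\begin{theorem}\label{key}
Suppose that $\pi_0$ is not a.e.\ constant and that
\begin{equation}\label{twopoint}
m(z,\,2\sigma_X^2-\sigma_W^2)\le m(z,\sigma_W^2)\qquad\text{for all }z\in\R^k .
\end{equation}
Then $\E_\theta\Lambda\le1$ and $\delta(\zeta)<0$ for every $\theta$. In particular, $\hat q_\pi$ dominates $\hat q_U$ and is minimax.
\end{theorem}

\noindent{\bf Proof.} The pair $(X',W')$ is normal with $\mathrm{Cov}(X',W')=\mathrm{Cov}(W')=\sigma_W^2I_k$. Hence $X'-W'\sim N_k(0,(\sigma_X^2-\sigma_W^2)I_k)$ is independent of $W'$, and (\ref{semigroup}) gives
\[
\E_\theta(\Lambda\mid W')=\frac{m(W',\,2\sigma_X^2-\sigma_W^2)}{m(W',\sigma_W^2)}\le1 .
\]
Therefore $\delta(\zeta)=\E_\theta\log\Lambda\le\E_\theta\Lambda-1\le0$. If $\delta(\zeta)=0$, then $\Lambda=1$ almost surely. Since $(X',W')$ has a positive density on $\R^{2k}$, this would make $m(\cdot,\sigma_X^2)$ constant, which is excluded. \qed

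\medskip
Recall that a lower semicontinuous $f:\R^k\to[0,\infty]$, not identically infinite, is \emph{superharmonic} if its average over each sphere is at most its value at the centre. For $f\in C^2$ this is equivalent to $\Delta f\le0$, where $\Delta$ is the Laplacian. As $Z$ is spherically symmetric, such an $f$ satisfies
\begin{equation}\label{mean}
\E f(z+\sqrt t\,Z)\le f(z),\qquad z\in\R^k,\ t>0 .
\end{equation}

\begin{corollary}\label{cor}
Let $d\ge4$, let $\pi_0$ not be a.e.\ constant, and put $J=(\sigma_W^2,\sigma_X^2)$. Under any one of the following conditions, $\delta(\zeta)<0$ for all $\zeta$, so that $\hat q_\pi$ dominates $\hat q_U$ and is minimax:
\begin{enumerate}
\item[{\bf(i)}] $\Delta m(\cdot,v)\le0$ for all $v\in J$;
\item[{\bf(ii)}] $\Delta\sqrt{m(\cdot,v)}\le0$ for all $v\in J$, and for some $v_0\in J$ the inequality is strict on a set of positive measure;
\item[{\bf(iii)}] $\pi_0$ is superharmonic.
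\end{enumerate}
\end{corollary}

\noindent{\bf Proof.} Conditions (i) and (iii) each imply (\ref{twopoint}). Under (i), formulas (\ref{semigroup}) and (\ref{mean}) give $m(z,2\sigma_X^2-\sigma_W^2)\le m(z,v)$ for $v\in J$; let $v\downarrow\sigma_W^2$. Under (iii), (\ref{mean}) gives $m(\cdot,2\sigma_X^2-2\sigma_W^2)\le\pi_0$; convolve both sides with $\phi_k(\cdot;\sigma_W^2)$.

For (ii) we differentiate in $v$, as in \cite{glx}. With $\ell=\log m$, the hypothesis reads
\[
\psi:=\Delta\ell+\tfrac12\|\nabla\ell\|^2=\frac{2\Delta\sqrt m}{\sqrt m}\le0\quad\text{on }\R^k\times J .
\]
Differentiating (\ref{prior}) shows that $\partial_v\ell=\frac12(\Delta\ell+\|\nabla\ell\|^2)$, and that $v^2\partial_i^2\ell+v$ is the posterior variance of $\zeta_i$. Thus $\partial_i^2\ell\ge-1/v$, and $\psi\le0$ forces
\begin{equation}\label{bounds}
\|\nabla\ell\|^2\le2k/v,\qquad|\partial_i^2\ell|\le k/v,\qquad|\partial_v\ell|\le k/v .
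\end{equation}
So $\ell$ is Lipschitz on $\R^k\times\bar J$, and $F(v)=\E\,\ell(\zeta+\sqrt v\,Z,v)$ is finite and continuous on $\bar J$. For $v\in J$, the bounds (\ref{bounds}) justify differentiating under the expectation and integrating by parts:
\[
\frac{dF}{dv}=\E\Big\{\partial_v\ell+\frac{Z^\top\nabla\ell}{2\sqrt v}\Big\}
=\E\big\{\partial_v\ell+\tfrac12\Delta\ell\big\}=\E\,\psi(\zeta+\sqrt v\,Z,v)\le0 .
\]
The inequality is strict at $v_0$, so $\delta(\zeta)=F(\sigma_X^2)-F(\sigma_W^2)<0$. \qed

\begin{remark}
Condition (iii) is written in \cite{glx,bm} as ``$\Delta\pi_0\le0$ a.e.'', which must be understood as superharmonicity. Indeed, the indicator of the unit ball has zero Laplacian a.e. For that prior, however, $\hat q'_{\pi_0}(y';x')\le\sup_{\|u\|\le1}\phi_k(y'-u;\sigma_Y^2)$, so the risk is unbounded. The strict inequality that \cite{bm} require in (i) is not needed.
\end{remark}

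\section{Illustrations}

\begin{example}[The harmonic prior]
For $d\ge4$, the function $\pi_0(\zeta)=\|\zeta\|^{3-d}$ is superharmonic on $\R^{d-1}$ and has finite marginals. It gives the prior
\[
\pi(\theta)=\Big\|\theta-\frac{a^\top\theta}{\|a\|^2}\,a\Big\|^{3-d}
\]
studied in \cite{bm}. In addition to dominance, Theorem \ref{key} and Markov's inequality give
\[
\mathbb P_\theta\{\hat q_U(Y;X)\ge c\,\hat q_\pi(Y;X)\}\le1/c
\]
for all $c>1$, all $\theta$ and all mixing distributions.
\end{example}

\begin{example}[A series of normal densities]
Put $s=\sigma_W^2$ and $t=2(\sigma_X^2-\sigma_W^2)$, and take
\[
\pi_0(\zeta)=\sum_{j\ge0}\phi_k(\zeta;s+jt),\qquad\text{so that}\qquad
m(z,v)=\sum_{j\ge0}\phi_k(z;v+s+jt).
\]
The terms are of order $j^{-k/2}$, so the series converge exactly when $d\ge4$. Condition (\ref{twopoint}) holds because $m(z,s+t)$ is the series for $m(z,s)$ without its first term. Theorem \ref{key} thus yields a Bayesian improvement for every $d\ge4$ without even the mean value inequality (\ref{mean}). This prior is a potential of a transient normal random walk; the link between transience and inadmissibility goes back to Brown \cite{brown}.

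When $\sigma_Y/\sigma_X$ is small, this prior satisfies none of the conditions of Corollary \ref{cor}. Each of them implies $\Delta\sqrt m\le0$ on $\R^k\times J$, and hence (\ref{bounds}). Fix $\sigma_X$ and let $\sigma_Y\to0$. Then $s\to0$, $v=2s$ eventually lies in $J$, and $C=\sum_{j\ge1}\phi_k(0;jt)$ stays bounded. Choose $z$ with $\phi_k(z;3s)=C$, so that $\|z\|^2/s\to\infty$. We have $m(z,v)\le2C$. The gradients of all terms point in the direction $-z$, so $\|\nabla m(z,v)\|\ge C\|z\|/(3s)$. Consequently $v\|\nabla\ell(z,v)\|^2\ge\|z\|^2/(18s)\to\infty$, and (\ref{bounds}) fails.
\end{example}

\section*{Concluding remarks}

Two facts account for the dominance results. A prior that is flat along $a$ removes the mixing variables from the ratio $\hat q_U/\hat q_\pi$. This ratio then has mean at most one as soon as the marginals at two particular variances are ordered as in (\ref{twopoint}). Applied to the normal problem alone, the proof of Theorem \ref{key} also gives a derivative-free proof of the result of \cite{komaki} and of the results of \cite{glx} on superharmonic priors and marginals. We do not know a derivative-free argument for the square root condition (ii).

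\end{document}
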